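\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\begin{document}

\title{Attainable Curves of the Time-Dependent Partial Area under the ROC Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prognostic accuracy of a baseline marker is often reported by plotting the partial area under the ROC curve (pAUC) against time. We determine which functions of time can arise in this way. For any survival distribution, any set of time points, and any range of false positive rates, a function is the pAUC curve of some marker if and only if it satisfies an explicit family of linear inequalities. The attainable curves therefore form a convex set, although the pAUC is a nonlinear functional of the joint distribution. At finitely many time points, a sequential construction returns either a marker with the prescribed values or a violated inequality. We obtain sharp limits on the speed and the total amount of change in the pAUC, and show that no fixed number of time points suffices to check attainability. For the two-way pAUC, with false positive rate at most $\alpha$ and true positive rate at least $\beta$, the attainable curves form a convex set if and only if $\beta\leq\alpha$.
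\end{abstract}

\section{Introduction}

A continuous marker is commonly judged by its receiver operating characteristic (ROC) curve, which records the true positive rate (TPR) available at each false positive rate (FPR). The area under the curve (AUC) averages over all thresholds, including those that would never be used in practice. The partial area (pAUC) of McClish (1989) keeps only a relevant range of FPR. Its nonparametric estimation was studied by Dodd and Pepe (2003), and a version restricting both rates was introduced by Yang, Lu, Lyu, and Hu (2019).

For a survival time $T$ and a baseline marker $Y$, Heagerty, Lumley, and Pepe (2000) defined a curve $ROC_t$ at each time $t$ through the rates $P(Y>y|T\leq t)$ and $P(Y>y|T>t)$. Hung and Chiang (2011) treated the resulting pAUC as a function of $t$ and constructed simultaneous confidence bands for it. They also interpreted its shape in the ACTG 175 study, where it declined in one group of patients and was nearly flat in the other. Related methods are reviewed by Kamarudin, Cox, and Kolamunnage-Dona (2017).

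This leads one to ask which shapes are possible at all. At a single time, only the obvious range restriction applies. Different times, however, share one marker, and a subject who has become a case remains a case. To our knowledge, the resulting restrictions have not been studied. Zhang and Shao (2017) evaluated time-dependent accuracy from a specified copula, whereas our problem goes in the opposite direction. The recent bounds of Xu and Tan (2026) and Komiyama and Matsuda (2026) concern the information lost through binning or dependent censoring.

For the full AUC, the problem reduces to a classical one. The Mann--Whitney identity makes the AUC an affine function of the mean rank of the cases, and the possible mean ranks of groups are described by majorization (Rado (1952), Strassen (1965)). The pAUC has no such linearity, because its threshold is a quantile among the survivors. A mixture of two joint distributions does not in general have the average of their pAUCs. We show that the nonlinearity can nevertheless be removed: every pAUC curve is, up to an additive constant, the full AUC curve of another marker of a special type. This gives a complete characterization. We also find exactly when the same phenomenon occurs for the two-way pAUC.

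Several of our tools have precedents. Truncating ROC curves produces a quasi-copula in the sense of Alsina, Nelsen, and Schweizer (1993). Replacing it by a copula is a constrained continuous analogue of the projection of alternating sign matrices onto the permutohedron (Striker (2009)). Related polytopes of permutations are studied by Tsukerman and Williams (2015), and their flag matroids by Benedetti-Vel\'asquez and Knauer (2022). Each step of our construction is the shadow of an atom in the sense of Beiglb\"ock and Juillet (2016), and one proof uses the greedy method of Edmonds (1970). The arguments needed are given in full.

Section 2 states the characterization and its consequences, which are illustrated numerically in Section 3. The two-way pAUC is treated in Section 4, and Section 5 discusses uses and limitations. The proofs are collected in the Appendix.

\section{Characterization and Consequences}

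The distribution function $F=1-S$ of $T$ is fixed and arbitrary. Let $\mathcal T$ be a finite or infinite set of times on which $F$ is one-to-one with values in $(0,1)$. Markers are taken to be continuous. This loses nothing, since breaking ties at random gives the usual linearly interpolated ROC curve. For $0\leq\alpha_0<\alpha\leq1$, the time-dependent pAUC is
\[
\theta_t=\int_{\alpha_0}^{\alpha}ROC_t(x)\,dx .
\]
A function on $\mathcal T$ is called \emph{attainable} if it equals $\theta_t$ for some joint distribution of $(T,Y)$ in which $T$ has distribution $F$. All quantities refer to the population, so censoring plays no role.

\subsection{Characterization}

For a candidate function $\{\theta_t:t\in\mathcal T\}$, put
\begin{equation}
D(t)=F(t)S(t)(\alpha-\theta_t). \tag{2.1}
\end{equation}
Given $t_1<\cdots<t_k$ in $\mathcal T$, write $u_i=F(t_i)$, $p_i=u_i-u_{i-1}$, and $d_i=D(t_i)-D(t_{i-1})$, with the conventions $u_0=0$ and $D(t_0)=0$. For $K\subset\{1,\ldots,k\}$, let $p_K=\sum_{i\in K}p_i$.

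Our main result is that \emph{the following three statements are equivalent.}
\begin{description}
\item[C1:] The function $\theta_t$ is attainable.
\item[C2:] It is attained by a marker for which $ROC_t(x)=0$ when $x<\alpha_0$ and $ROC_t(x)=1$ when $x>\alpha$, at every $t\in\mathcal T$.
\item[C3:] For all $k\geq1$, all $t_1<\cdots<t_k$ in $\mathcal T$, and all $K\subset\{1,\ldots,k\}$ containing $k$,
\begin{equation}
\alpha_0p_KS(t_k)-\sum_{\substack{i\in K,\ j\notin K\\ j<i}}p_ip_j
\ \leq\ \sum_{i\in K}d_i\ \leq\
\alpha p_KS(t_k)+\sum_{\substack{i\in K,\ j\notin K\\ i<j<k}}p_ip_j . \tag{2.2}
\end{equation}
\end{description}
The marker in (C2) has full AUC $\theta_t+1-\alpha$. By (C3), \emph{the attainable curves form a convex set that is closed under pointwise limits.}

At finitely many times, the marker can be written down. Let $V=S_Y(Y)$, where $S_Y(y)=P(Y>y)$. Then $V$ is uniform on $[0,1]$, and small values of $V$ indicate high risk. Define
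\[
\ell(u)=\alpha_0(1-u),\qquad r(u)=u+\alpha(1-u),\qquad J(u)=[\ell(u),r(u)).
\]
The intervals $J(u)$ grow with $u$. The restriction in (C2) means that every case at time $t$ has $V\in J(F(t))$. Under this restriction, the prescribed values at $t_1,\ldots,t_k$ are attained exactly when $E[VI(t_{i-1}<T\leq t_i)]=x_i$ for all $i$, where $t_0=-\infty$ and
\begin{equation}
x_i=d_i+(u_i^2-u_{i-1}^2)/2. \tag{2.3}
\end{equation}

We choose in turn the sets $B_j$ of values of $V$ for which failure occurs in $(t_{j-1},t_j]$. Write $|\cdot|$ for Lebesgue measure. At step $j$, the free set $R_j=J(u_j)\setminus\bigcup_{i<j}B_i$ has measure $p_j+z_j$, where $z_j=(\alpha-\alpha_0)S(t_j)$. Slide a window of measure $p_j$ through it:
\[
B_j(z)=\{v\in R_j: z\leq|R_j\cap[0,v)|<z+p_j\},\qquad 0\leq z\leq z_j .
\]
Take $B_j=B_j(z)$, with $z$ chosen so that $\int_{B_j(z)}v\,dv=x_j$. This is possible if and only if
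\begin{equation}
\int_{B_j(0)}v\,dv\ \leq\ x_j\ \leq\ \int_{B_j(z_j)}v\,dv. \tag{2.4}
\end{equation}
The Appendix shows that both inequalities in (2.4) are instances of (2.2). Attainability at $k$ times is thus decided by $2k$ comparisons, and an earlier choice never has to be revised. In particular, (2.4) is the exact range of the next value given all the preceding ones.

\subsection{Constraints on the Time-Dependent pAUC}

Taking $k=2$ in (C3) shows that values $\theta_s,\theta_t\in[0,\alpha-\alpha_0]$ at times $s<t$ are jointly attainable if and only if
\begin{equation}
\alpha_0S(t)-F(s)\ \leq\ \frac{D(t)-D(s)}{F(t)-F(s)}\ \leq\ \alpha S(t). \tag{2.5}
\end{equation}
The upper bound limits the fall of the pAUC and the lower bound limits its rise.

In the remainder of this section and in Section 3, let $\alpha_0=0$. Dividing (2.5) by $\alpha$ shows that the limit on the fall of the rescaled index $\theta_t/\alpha$ is the same for every $\alpha$, while the limit on its rise weakens as $\alpha$ decreases. More generally, dividing (2.2) by $\alpha$ shows that the set of attainable rescaled curves grows as $\alpha$ decreases. Every AUC curve is therefore a rescaled pAUC curve for every $\alpha$.

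The total amount of change is also limited. If $F$ is continuous and $F(\mathcal T)=(0,1)$, the total variation of $D$ satisfies
\begin{equation}
\sup_{Y}\ \mathrm{TV}(D)=\frac{\alpha}{1+\alpha}, \tag{2.6}
\end{equation}
where the supremum is over all markers.

Finally, the inequalities involving many times cannot be dispensed with. \emph{For every $k\geq2$ and all $t_1<\cdots<t_k$ in $\mathcal T$ with $F(t_k)<\alpha$, there are values $\theta_{t_1},\ldots,\theta_{t_k}$ that are not attainable although every $k-1$ of them are.}

\section{Numerical Studies}

The calculations in this section are direct applications of Section 2 and involve no simulation. We use the three times of Hung and Chiang (2011), at which $F$ equals $0.4$, $0.5$, and $0.6$. With $D_i=D(t_i)$, the inequalities involving $D_2$ are
\[
\begin{gathered}
0\leq D_2\leq0.25\alpha,\qquad -0.04\leq D_2-D_1\leq0.05\alpha,\\
-0.05\leq D_3-D_2\leq0.04\alpha,\qquad -0.01\leq D_1-D_2+D_3\leq0.2\alpha+0.04.
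\end{gathered}
\]
Table 1 gives the resulting ranges for the middle value, starting from the true pAUCs reported for their lognormal design. The ranges are wide. For example, when $\alpha=0.1$, outer values of $0.0264$ and $0.0279$ allow any middle value from $0.0093$ to $0.0468$. Interpolation between reported times therefore rests mainly on modeling assumptions.

The restriction on three times matters for accurate markers. For $\alpha=0.3$, every pair from $(0.30,0.25,0.30)$ is attainable. The triple is not, because $D_1-D_2+D_3=-0.0125$. The smallest possible middle value is $0.26$, for which the construction gives $B_1=[0,0.4)$, $B_2=[0.5,0.6)$, and $B_3=[0.4,0.5)$.

Convexity can fail when several FPR ranges are considered together. Take $\alpha=0.1$, $0.2$, and $0.3$. A perfect marker has the pAUCs $(0.1,0.2,0.3)$ at all times. The marker whose ROC curves jump from 0 to 1 at $0.2$ (the copula $C_{0.2}$ in the Appendix) has $(0,0,0.1)$. Their average $(0.05,0.1,0.2)$ forces $ROC_t$, by monotonicity, to equal $1/2$ on $(0,0.2)$ and 1 afterwards. The cases would then occupy $[0,0.2]\cup[0.32,0.52]$ on the $V$ scale when $F=0.4$, and $[0,0.25]\cup[0.35,0.6]$ when $F=0.5$. These sets are not nested, so no marker has the three averaged curves.

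\section{An Extension - Two-Way pAUC}

For $0<\alpha<1$ and $0<\beta<1$, the time-dependent version of the index of Yang, Lu, Lyu, and Hu (2019) is
\begin{equation}
\eta_t=\int_0^{\alpha}(ROC_t(x)-\beta)_+\,dx. \tag{4.1}
\end{equation}
Let $F$ be continuous and $F(\mathcal T)=(0,1)$. Then \emph{the attainable curves $\eta_t$ form a convex set if and only if $\beta\leq\alpha$.} The sufficiency holds for arbitrary $F$ and $\mathcal T$. Convexity is thus lost as soon as the corner $(\alpha,\beta)$ lies above the chance diagonal, which is the usual choice in applications. In that case, no system of linear inequalities describes the attainable curves.

The threshold has a simple source. The index $\eta_t$ is the area by which $ROC_t$ exceeds the step curve equal to $\beta$ before $\alpha$ and to 1 afterwards. For a marker with this step curve at $u=F(t)$, the cases occupy
\begin{equation}
A(u)=[0,\beta u]\cup[c(u),r(u)],\qquad c(u)=\beta u+\alpha(1-u). \tag{4.2}
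\end{equation}
These sets increase with $u$ exactly when $\beta\leq\alpha$, and only then can one marker have the step curve at all times. Our proof of convexity is accordingly more general. For any benchmark marker with curves $ROC^0_t$, the attainable curves $\int_0^1(ROC_t(x)-ROC^0_t(x))_+dx$ form a convex set, described by the linear inequalities (A.5).

\section{Discussion}

The inequalities (2.2) contain all the restrictions that a common baseline marker places on the pAUC over time. They can be used to check a reported table against the survival curve. They can also be intersected with a joint confidence region for $F$ and the pAUC curve without loss of coverage. The construction in Section 2.1 supplies simulation designs with any attainable table of values. A restricted TPR range is covered by the transformation $(U,V)\mapsto(1-U,1-V)$ of the variables in the Appendix, which exchanges cases and controls.

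The markers that attain our bounds generally have nonconcave ROC curves. If the risk is assumed to be monotone in the marker, (2.2) remains necessary but is no longer sufficient, and we have not characterized the attainable curves in that class. A description of the nonconvex set for the two-way pAUC with $\beta>\alpha$ also remains open.

\medskip
\begin{center}
{\large APPENDIX}
\end{center}

Enlarging the probability space if necessary, write $T=F^{-1}(U)$ with $U$ uniform, so that $\{T\leq t\}=\{U\leq F(t)\}$. A marker gives a copula $C(u,y)=P(U\leq u,V\leq y)$, and every copula gives a marker $Y=-V$. Copulas are nondecreasing and 1-Lipschitz in each argument, and they form a convex set that is compact in the uniform norm (cf. Nelsen (2006)). For $0\leq a\leq1$, let
\[
C_a(u,y)=\min\{u,(y-a(1-u))_+\}.
\]
This is the copula under which the cases occupy the growing interval $[a(1-u),u+a(1-u)]$. Its ROC curves jump from 0 to 1 at $a$.

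\medskip
\noindent\textbf{Representation of $D(t)$:}
\medskip

Fix $u=F(t)$ and rescale the ROC square to $[0,1-u]\times[0,u]$, with coordinates $(x,z)$. The ROC curve becomes $y\mapsto(y-C(u,y),C(u,y))$. The change to coordinates $(y,z)$ with $y=x+z$ preserves area. In these coordinates, the part of the rectangle below the curve is given by $z\leq C(u,y)$. The part with FPR in $[\alpha_0,\alpha]$ is, up to a null set, given by $C_\alpha(u,y)\leq z\leq C_{\alpha_0}(u,y)$. Put
\[
Q=\max\{C_\alpha,\min(C,C_{\alpha_0})\}.
\]
Then $u(1-u)\theta_t=\int_0^1(Q-C_\alpha)(u,y)\,dy$. Since $\int_0^1(C_0-C_\alpha)(u,y)\,dy=\alpha u(1-u)$, it follows that
\begin{equation}
D(t)=\int_0^1(C_0-Q)(u,y)\,dy=\int_0^1\{u-Q(u,y)\}\,dy-\frac{u^2}{2}. \tag{A.1}
\end{equation}

The restriction in (C2) at time $t$ says that $C_\alpha\leq C\leq C_{\alpha_0}$ at $u$. Equivalently, $C(u,\ell(u))=0$ and $C(u,r(u))=u$, that is, $V\in J(u)$ almost surely on $\{U\leq u\}$. In that case $Q=C$ at $u$, and (A.1) becomes
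\begin{equation}
D(t)=E[VI(U\leq u)]-u^2/2=E[(V-U)I(U\leq u)]. \tag{A.2}
\end{equation}
This explains (2.3).

Next, observe that
\[
\sum_{i\in K}\frac{u_i^2-u_{i-1}^2}{2}=\frac{p_K^2}{2}+\sum_{i\in K,\ j\notin K,\ j<i}p_ip_j,
\]
and that the two double sums in (2.2) add up to $p_K(u_k-p_K)$. Hence (2.2) is equivalent to
\begin{equation}
p_K\ell(u_k)+\frac{p_K^2}{2}\ \leq\ \sum_{i\in K}x_i\ \leq\ p_Kr(u_k)-\frac{p_K^2}{2}. \tag{A.3}
\end{equation}

\medskip
\noindent\textbf{Equivalence of (C1), (C2), and (C3):}
\medskip

Clearly (C2) implies (C1). Suppose that (C1) holds. The function $Q$ need not be a copula. It is, however, nondecreasing and 1-Lipschitz in $u$, because maxima and minima preserve these properties. Thus
\[
\Delta_i(y)=Q(u_i,y)-Q(u_{i-1},y)\in[0,p_i].
\]
Write $\Delta_K=\sum_{i\in K}\Delta_i$. By (A.1), $\sum_{i\in K}x_i=\int_0^1\{p_K-\Delta_K(y)\}dy$. Since $C_\alpha\leq Q\leq C_{\alpha_0}$,
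\begin{align*}
\Delta_K(y)&\leq\min\{p_K,Q(u_k,y)\}\leq\min\{p_K,(y-\ell(u_k))_+\},\\
p_K-\Delta_K(y)&\leq\min\{p_K,u_k-Q(u_k,y)\}\leq\min\{p_K,(r(u_k)-y)_+\}.
\end{align*}
Integrating over $[0,1]$, and using $\ell(u_k)+p_K\leq1$ and $p_K\leq r(u_k)$, gives the two sides of (A.3). Hence (C3) holds.

Now suppose that (C3) holds, and fix $t_1<\cdots<t_k$. We show by induction that the construction of Section 2.1 gives disjoint sets $B_j\subset J(u_j)$ with the following properties. Each $B_j$ is a finite union of half-open intervals, $|B_j|=p_j$, $\int_{B_j}v\,dv=x_j$, and $B_j$ lies in a single connected component of $O_j=\bigcup_{i\leq j}B_i$.

Assume this for all indices below $j$. Since $O_{j-1}\subset J(u_j)$, the free set has measure $r(u_j)-\ell(u_j)-u_{j-1}=p_j+z_j$. The window $B_j(z)$ is the intersection of $R_j$ with a subinterval of $J(u_j)$, so it lies in a single component of $O_{j-1}\cup B_j(z)$. Each earlier $B_i$ also lies in a single component of this set. Every component is therefore a union of whole sets from the list $B_1,\ldots,B_{j-1},B_j(z)$.

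For $z=0$, no free point lies to the left of the window. The component containing it is thus $[\ell(u_j),\ell(u_j)+p_K)$ for some $K\subset\{1,\ldots,j\}$ containing $j$. Integrating $v$ over this component gives
\[
\int_{B_j(0)}v\,dv+\sum_{i\in K\setminus\{j\}}x_i=p_K\ell(u_j)+\frac{p_K^2}{2}.
\]
So the first inequality in (2.4) is exactly the lower bound in (A.3) for $t_1,\ldots,t_j$ and $K$. For $z=z_j$, the component containing the window is $[r(u_j)-p_{K'},r(u_j))$ for some $K'$ containing $j$. In the same way, the second inequality in (2.4) is the upper bound in (A.3) for $K'$. Both hold by (C3). As $\int_{B_j(z)}v\,dv$ is continuous and increasing in $z$, a suitable $z$ exists, and the induction is complete.

Let $V$ be uniform. Given $V\in B_j$, let $U$ be uniform on $(u_{j-1},u_j]$, and given $V\notin O_k$, let it be uniform on $(u_k,1]$. The resulting copula satisfies
\[
C(u,\ell(u))=0,\quad C(u,r(u))=u,\quad \int_0^1(C_0-C)(u,y)\,dy=D(t),\qquad u=F(t),
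\]
for $t=t_1,\ldots,t_k$. For each $t\in\mathcal T$, these three conditions define a closed set of copulas, and we have shown that any finitely many of these sets intersect. By compactness, one copula belongs to all of them. This proves (C2).

\medskip
\noindent\textbf{Total Variation of $D(t)$:}
\medskip

By (C2), we may assume that $C\geq C_\alpha$ and that (A.2) holds for all $u\in(0,1)$. Then
\[
\mathrm{TV}(D)\leq E|V-U|=2\int_0^1\{y-C(y,y)\}\,dy\leq2\int_0^1\min\{y,\alpha(1-y)\}\,dy=\frac{\alpha}{1+\alpha},
\]
and the last inequality is an equality for $C=C_\alpha$.

For sharpness, let $h=1/n$. For $u\in\{0,h,\ldots,1-h\}$, define
\[
f(u+s)=\begin{cases}\alpha(1-u)-s,&0\leq s<\alpha h,\\ r(u)+s-\alpha h,&\alpha h\leq s<h.\end{cases}
\]
The map $f$ preserves Lebesgue measure and satisfies $f\leq r$. For $V=f(U)$, (A.2) therefore holds and gives $\mathrm{TV}(D)=E|V-U|$. The copula of $(U,V)$ agrees with $C_\alpha$ whenever $u$ is a multiple of $h$, so it converges uniformly to $C_\alpha$ as $n\to\infty$. This proves (2.6).

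\medskip
\noindent\textbf{Necessity of Arbitrarily Many Time Points:}
\medskip

The construction above uses only initial segments of $t_1,\ldots,t_k$. Attainability at these times is thus equivalent to the finitely many inequalities (A.3) indexed by nonempty $K\subset\{1,\ldots,k\}$, with $u_k$ replaced by $u_{\max K}$.

Let $\alpha_0=0$, $u_k<\alpha$, and $K^*=\{k,k-2,\ldots\}\cap\{1,\ldots,k\}$. Given $t_{i-1}<T\leq t_i$, take $V$ uniform on $[0,p_{K^*})$ if $i\in K^*$, and uniform on $[p_{K^*},\alpha)$ otherwise. Together, these $k$ groups have density one on the first interval and less than one on the second. Assign the remaining uniform mass to $\{T>t_k\}$. This marker satisfies the restriction in (C2).

By (A.2), equality holds in (A.3) exactly when the groups in $K$ together have density one on the leftmost or the rightmost subinterval of $J(u_{\max K})$ of length $p_K$. For our marker, this happens only in the lower bound for $K^*$. That inequality bounds
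\[
\sum_{i\in K^*}d_i=D(t_k)-D(t_{k-1})+\cdots\pm D(t_1),
\]
in which every time appears. Decrease $D(t_k)$ by a small $\varepsilon>0$. The new values are not attainable. For any $i$, however, changing $D(t_i)$ by $\pm\varepsilon$ restores equality, and all other inequalities remain strict if $\varepsilon$ is small. The new values at the $k-1$ times other than $t_i$ are therefore attainable.

\medskip
\noindent\textbf{Convexity of the Two-Way pAUC for $\beta\leq\alpha$:}
\medskip

Put $H(u)=u(1-u)\eta_t$ for $u=F(t)$, with $H(0)=H(1)=0$. The change of coordinates leading to (A.1) gives
\begin{equation}
H(u)=\int_0^1(C-L)_+(u,y)\,dy,\qquad L(u,y)=|A(u)\cap[0,y]|. \tag{A.4}
\end{equation}
For $\beta\leq\alpha$, the sets $A(u)$ increase and have measure $u$, so $L$ is a copula. Nothing else about $L$ is used in this part, and so the proof covers every benchmark marker.

Fix $0=u_0<u_1<\cdots<u_k=1$ with interior points in $F(\mathcal T)$, and let $p_i=u_i-u_{i-1}$. For $K\subset\{1,\ldots,k\}$, define
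\[
\rho(K,y)=\min_{0\leq j\leq k}\phi_j,\qquad \phi_j=y-L(u_j,y)+p_{K\cap\{1,\ldots,j\}}.
\]
Then $\rho(\emptyset,y)=\rho(K,0)=0$, $\rho(\{1,\ldots,k\},y)=y$, and $\rho(K,1)=p_K$. For a candidate $H$, put
\[
\xi_i=H(u_i)-H(u_{i-1})+\int_0^1\{L(u_i,y)-L(u_{i-1},y)\}\,dy,
\]
so that $\sum_i\xi_i=1/2$. We claim that $H$ is attainable if and only if, for all such grids and all $K$,
\begin{equation}
\sum_{i\in K}\xi_i\leq\int_0^1\rho(K,y)\,dy. \tag{A.5}
\end{equation}
Convexity follows from this claim.

For necessity, let $Q=\max(C,L)$ and define $\Delta_i\in[0,p_i]$ as before. By (A.4), $\xi_i=\int_0^1\Delta_i(y)\,dy$. Also, $\sum_{i>j}\Delta_i(y)=y-Q(u_j,y)\leq y-L(u_j,y)$. Hence $\Delta_K(y)\leq\phi_j$ for every $j$, which gives (A.5).

For sufficiency, note first that for $i\notin K$,
\begin{equation}
\rho(K\cup\{i\},y)-\rho(K,y)=\min\Big\{p_i,\ \big(\min_{j<i}\max_{j'\geq i}(\phi_j-\phi_{j'})\big)_+\Big\}, \tag{A.6}
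\end{equation}
because adding $i$ to $K$ raises $\phi_{j'}$ by $p_i$ for $j'\geq i$ and leaves the other terms unchanged. Here
\[
\phi_j-\phi_{j'}=L(u_{j'},y)-L(u_j,y)-p_{K\cap\{j+1,\ldots,j'\}}.
\]
Since $L$ is a copula, the increment (A.6) is nondecreasing in $y$. It is also nonincreasing in $K$.

Let $\mathcal P$ be the set of vectors with coordinates $\int_0^1\{C(u_i,y)-C(u_{i-1},y)\}dy$, where $C$ ranges over the copulas with $C(u_j,\cdot)\geq L(u_j,\cdot)$ for all $j$. It is compact and convex. Given $\lambda\in\mathbb R^k$, order the indices so that $\lambda_{i_1}\geq\cdots\geq\lambda_{i_k}$, let $K_m=\{i_1,\ldots,i_m\}$ with $K_0=\emptyset$, and put
\[
\Delta^*_{i_m}(y)=\rho(K_m,y)-\rho(K_{m-1},y).
\]
Each $\Delta_i^*$ is nondecreasing from 0 to $p_i$, and $\sum_i\Delta_i^*(y)=y$. There is thus a copula $C^*$ with $C^*(u_i,y)-C^*(u_{i-1},y)=\Delta^*_i(y)$. Monotonicity of (A.6) in $K$ gives
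\[
\sum_{i\in K}\Delta^*_i(y)\leq\sum_{m:\,i_m\in K}\{\rho(K\cap K_m,y)-\rho(K\cap K_{m-1},y)\}=\rho(K,y).
\]
For $K=\{j+1,\ldots,k\}$, this implies $C^*(u_j,y)\geq L(u_j,y)$. Hence the vector $\xi^*$ with $\xi_i^*=\int_0^1\Delta_i^*(y)\,dy$ belongs to $\mathcal P$.

By (A.5), $\sum_{i\in K_m}\xi_i\leq\sum_{i\in K_m}\xi_i^*$ for all $m$, with equality for $m=k$. Summation by parts gives $\sum_i\lambda_i\xi_i\leq\sum_i\lambda_i\xi_i^*$. No hyperplane therefore separates $\xi$ strictly from $\mathcal P$, and so $\xi\in\mathcal P$. In other words, some copula satisfies $C(u,\cdot)\geq L(u,\cdot)$ and $\int_0^1(C-L)(u,y)\,dy=H(u)$ at every grid point. These conditions are closed, so compactness gives one copula satisfying them for all $u\in F(\mathcal T)$. By (A.4), it attains $H$.

\medskip
\noindent\textbf{Nonconvexity of the Two-Way pAUC for $\beta>\alpha$:}
\medskip

We index time by $u$. Since $C\leq C_0$, (A.4) can be written as
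\[
H(u)=\int_0^1\big(C(u,y)-\max\{\beta u,\ y-\alpha(1-u)\}\big)_+dy.
\]
Suppose that $H(s)=0$. By continuity, $C(s,y)\leq\beta s$ for $y\leq c(s)$, and $y-C(s,y)\geq\alpha(1-s)$ for $y\geq c(s)$. Let $g(s)$ and $w(s)$ be the measures of the respective sets on which equality holds. Both $C(s,y)$ and $y-C(s,y)$ are nondecreasing in $y$. Up to null sets, it follows that at time $s$ the interval $[c(s)-g(s),c(s)]$ contains only controls and $[c(s),c(s)+w(s)]$ contains only cases. From $C\leq C_0$, we also have $g(s)\leq\alpha(1-s)$ and $w(s)\leq(1-\beta)s$.

Since $C(s+\varepsilon,y)\leq C(s,y)+\varepsilon$, the integrand of $H(s+\varepsilon)$ is at most
\[
\begin{cases}
\big(C(s,y)-\beta s+(1-\beta)\varepsilon\big)_+,&y\leq c(s),\\
\big(C(s,y)-y+\alpha(1-s)+(1-\alpha)\varepsilon\big)_+,&y\geq c(s).
\end{cases}
\]
Dominated convergence gives
\begin{equation}
\limsup_{\varepsilon\downarrow0}H(s+\varepsilon)/\varepsilon\leq(1-\alpha)w(s)+(1-\beta)g(s). \tag{A.7}
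\end{equation}
The two terms on the right are at most $a(s)=(1-\alpha)(1-\beta)s$ and $b(s)=\alpha(1-\beta)(1-s)$, respectively.

Let $s_1=1/2$ and $s_2=s_1+\delta<1$, where $\delta>0$ is so small that
\begin{equation}
0<c(s_2)-c(s_1)=(\beta-\alpha)\delta<\tfrac12\min\{(1-\beta)s_1,\ \alpha(1-s_2)\}. \tag{A.8}
\end{equation}
We define two markers by specifying their case sets $A_1\subset A_2$ at $s_1$ and $s_2$. Within each of $A_1$, $A_2\setminus A_1$, and $[0,1]\setminus A_2$, subjects fail in increasing order of $V$. The sets are
\begin{align*}
\text{I:}&\quad A_1=A(s_1),\qquad A_2=[0,\beta s_1+\alpha\delta]\cup[c(s_1),r(s_2)],\\
\text{II:}&\quad A_1=[0,\beta s_1]\cup[c(s_2),c(s_2)+(1-\beta)s_1],\qquad A_2=A(s_2).
\end{align*}
For all four sets, the TPR is at most $\beta$ when the FPR is below $\alpha$. Thus $H(s_1)=H(s_2)=0$ for both markers.

During a short time $\varepsilon$ after $s=s_1$ or $s_2$, the first interval of the case set grows by $\varepsilon$. If the case set is $A(s)$, this gives
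\[
H(s+\varepsilon)=(1-\beta)\varepsilon\{\alpha(1-s)-\varepsilon\}+(1-\alpha)(1-\beta)\varepsilon(s+\varepsilon).
\]
For marker I at $s_2$, it gives $H(s_2+\varepsilon)=(1-\alpha)(1-\beta)\varepsilon(s_2+\varepsilon)$. For marker II at $s_1$, it gives $H(s_1+\varepsilon)=\alpha(1-\beta)\varepsilon(1-s_1-\varepsilon)$. The right derivatives of $H$ at $(s_1,s_2)$ are therefore
\[
\text{I: }\ \big(a(s_1)+b(s_1),\ a(s_2)\big),\qquad
\text{II: }\ \big(b(s_1),\ a(s_2)+b(s_2)\big).
\]

Suppose that some marker attains the average of the two curves. Its function $H$ vanishes at $s_1$ and $s_2$, with right derivatives $a(s_1)/2+b(s_1)$ and $a(s_2)+b(s_2)/2$. By (A.7),
\[
w(s_1)\geq(1-\beta)s_1/2,\qquad g(s_2)\geq\alpha(1-s_2)/2.
\]
By (A.8), the nondegenerate interval $[c(s_1),c(s_2)]$ then contains only cases at $s_1$ and only controls at the later time $s_2$. This is impossible, and the proof is complete.

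\medskip
\begin{center}
{\large REFERENCES}
\end{center}

\begin{description}
\item[] Alsina, C., Nelsen, R. B., and Schweizer, B. (1993). On the characterization of a class of binary operations on distribution functions. {\em Statistics and Probability Letters} {\bf 17}, 85-89.
\item[] Beiglb\"ock, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. {\em Annals of Probability} {\bf 44}, 42-106.
\item[] Benedetti-Vel\'asquez, C. and Knauer, K. (2022). Lattice path matroids and quotients. arXiv:2202.11634.
\item[] Dodd, L. E. and Pepe, M. S. (2003). Partial AUC estimation and regression. {\em Biometrics} {\bf 59}, 614-623.
\item[] Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In {\em Combinatorial Structures and Their Applications}, 69-87. New York: Gordon and Breach.
\item[] Heagerty, P. J., Lumley, T., and Pepe, M. S. (2000). Time-dependent ROC curves for censored survival data and a diagnostic marker. {\em Biometrics} {\bf 56}, 337-344.
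\item[] Hung, H. and Chiang, C. T. (2011). Nonparametric methodology for the time-dependent partial area under the ROC curve. arXiv:1103.1963.
\item[] Kamarudin, A. N., Cox, T., and Kolamunnage-Dona, R. (2017). Time-dependent ROC curve analysis in medical research: current methods and applications. {\em BMC Medical Research Methodology} {\bf 17}, 53.
\item[] Komiyama, Y. and Matsuda, Y. (2026). Partial identification of survival prediction performance under dependent right censoring. arXiv:2610.32488.
\item[] McClish, D. K. (1989). Analyzing a portion of the ROC curve. {\em Medical Decision Making} {\bf 9}, 190-195.
\item[] Nelsen, R. B. (2006). An Introduction to Copulas, 2nd edition. New York: Springer.
\item[] Rado, R. (1952). An inequality. {\em Journal of the London Mathematical Society} {\bf 27}, 1-6.
\item[] Strassen, V. (1965). The existence of probability measures with given marginals. {\em Annals of Mathematical Statistics} {\bf 36}, 423-439.
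\item[] Striker, J. (2009). The alternating sign matrix polytope. {\em Electronic Journal of Combinatorics} {\bf 16}, R41.
\item[] Tsukerman, E. and Williams, L. (2015). Bruhat interval polytopes. {\em Advances in Mathematics} {\bf 285}, 766-810.
\item[] Xu, H. and Tan, T. (2026). Sharp identification and finite-sample inference for AUC from binned data. arXiv:2611.41458.
\item[] Yang, H., Lu, K., Lyu, X., and Hu, F. (2019). Two-way partial AUC and its properties. {\em Statistical Methods in Medical Research} {\bf 28}, 184-195.
\item[] Zhang, Y. and Shao, Y. (2017). Assessing the performance of predictive scores: a unified copula-based framework and algorithm for numerical evaluation. {\em JSM Proceedings}. American Statistical Association.
\end{description}

\begin{center}
Table 1

{\small\emph{Ranges of the pAUC at $t_2$, rounded to four decimals, when $(F(t_1),F(t_2),F(t_3))=(0.4,0.5,0.6)$}}

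\medskip
\begin{tabular}{cccccc}
\hline\hline
$\alpha$ & $\theta_{t_1}$ & $\theta_{t_2}$ & $\theta_{t_3}$ & Given $\theta_{t_1}$ & Given $\theta_{t_1},\theta_{t_3}$\\
\hline
0.1 & 0.0264 & 0.0269 & 0.0279 & $[0.0093,\,0.1000]$ & $[0.0093,\,0.0468]$\\
0.2 & 0.0770 & 0.0776 & 0.0794 & $[0.0419,\,0.2000]$ & $[0.0419,\,0.1162]$\\
0.3 & 0.1420 & 0.1423 & 0.1446 & $[0.0883,\,0.3000]$ & $[0.0883,\,0.1988]$\\
\hline
\end{tabular}
\end{center}

\end{document}
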